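# Subquadratic QP Algorithms for Support Vector Machines with Gaussian Kernels in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Hush, Kelly, Scovel and Steinwart (2006) showed that the primal QP problem of a support vector machine with $n$ samples can be solved to a prescribed accuracy in time quadratic in $n$. Later work improved the dependence on the accuracy $\varepsilon$ and the regularization parameter $\lambda$. For $\lambda\approx1/n$, however, the known worst case bounds in high dimension are still quadratic, and this is unavoidable when the kernel is a black box. We break the quadratic barrier for the Gaussian kernel, with no assumption on the data or the kernel width. For fixed $\varepsilon$, $\lambda\ge1/n$ and dimension $d\le\lambda^{-1/2}$, a randomized decomposition algorithm finds an $\varepsilon$–optimal primal solution with high probability in time $\tilde O(dn^{(\omega+1)/2})\le\tilde O(dn^{1.686})$, where $\omega$ is an exponent for matrix multiplication. For all $\lambda\le\varepsilon$ we reduce the term $(\lambda\varepsilon)^{-2}$ in the run time of stochastic gradient methods to $(\lambda\varepsilon)^{-1.915}$. The results allow an offset and arbitrary sample weights, and they extend to Laplace, Matérn and rational quadratic kernels. The main tool is a random approximation of the kernel matrix that has the accuracy of $s^2$ random features but can be applied in time $\tilde O(ds^{\omega-1})$ per sample.

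**Keywords:** quadratic programming, decomposition algorithms, support vector machines, Gaussian kernel, fast matrix multiplication

## 1. Introduction

Training a support vector machine (SVM) means solving a quadratic programming (QP) problem whose matrix has $n^2$ entries. We ask whether a solution of prescribed accuracy can be found in much less time than it takes to compute these entries. To compare results we normalize the kernel to be at most 1 and write $\kappa=1/(\lambda\varepsilon)$, where $\lambda$ is the regularization parameter and $\varepsilon$ is the primal accuracy.

Hush et al. (2006) gave an algorithm that takes $\varepsilon$ as an input and runs in time $\tilde O(n^2(c_k+1)+n\kappa^2)$, where $c_k$ is the cost of a kernel evaluation. For fixed $\lambda$ and $\varepsilon$ their bound is $O(n^2(c_k+1))$. List et al. (2007) sharpened the link between dual stopping rules and primal accuracy. For the problem without offset, stochastic subgradient descent needs $\tilde O(\kappa)$ steps and hence $\tilde O(\kappa\min(n,\kappa))$ kernel evaluations (Shalev-Shwartz et al., 2011). Dual coordinate ascent needs $\tilde O(n+\kappa)$ steps of cost $O(n)$ (Shalev-Shwartz and Zhang, 2013), and acceleration reduces the number of steps to $\tilde O(n+\sqrt{n\kappa})$ (Li and Lin, 2020).

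Fixed $\lambda$ and $\varepsilon$ are thus easy for randomized algorithms. The difficult case is $\kappa\approx n$, where all these bounds are at least quadratic. It includes the common practice of fixing the parameter $C=1/(2\lambda n)$. Cesa-Bianchi et al. (2015) showed, for the hinge loss without offset, that an algorithm which only queries kernel values needs $\Omega(\lambda^{-2})$ of them to reach a small constant accuracy. A faster algorithm must therefore use the form of the kernel.

Several methods do so for the Gaussian kernel. The fast Gauss transform (Greengard and Strain, 1991) takes time exponential in the dimension $d$. Polynomial expansions are fast when $d=O(\log n)$ and the data have small diameter (Aggarwal and Alman, 2022). Methods based on hashing and density estimation treat nonnegative vectors (Backurs et al., 2021) or kernel matrices with a small sum of entries (Indyk et al., 2025). Random features, Nyström approximations and sketches (Rahimi and Recht, 2007; Musco and Musco, 2017; Ahle et al., 2020; Woodruff and Zandieh, 2020) compute a feature vector for each sample. Its worst case length is at least of order $\min(n,\kappa)$, so writing down the features again takes quadratic time. Finally, Backurs et al. (2017) proved that very high accuracy requires $n^{2-o(1)}$ time in superlogarithmic dimension unless the Strong Exponential Time Hypothesis fails.

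In this paper we give an algorithm that is polynomially faster than $n^2$ when $\kappa\approx n$, on every data set whose dimension is at most a small power of $n$. We know of no earlier algorithm with this property. The idea is to approximate the kernel matrix by a sum of entrywise products of two matrices of rank about $s$. Such a product can have rank $s^2$, yet fast matrix multiplication applies it at a cost of $s^{\omega-1}$ per sample. The difficulty is to make the approximation as accurate as its rank allows. We do this by processing the coordinates one at a time and splitting off pieces of small spectral norm. Random features are applied only to these pieces.

Several ingredients are borrowed. Evaluating many bilinear forms by one matrix product goes back to Brent and Kung (1978) and Nüsken and Ziegler (2004). Compressing a tensor product one factor at a time appears in Oseledets (2011) and Ahle et al. (2020). Removing a low rank part before sampling is the idea behind the trace estimator of Meyer et al. (2021). Sketches serve as preconditioners in Avron et al. (2017) and are redrawn at each iteration in Pilanci and Wainwright (2016). Coordinate descent with look-ahead is studied by Devarakonda et al. (2019). The new contributions are the approximation in Theorem 4 and the run time that it yields for the SVM.

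Section 2 states the algorithms and theorems, Section 3 evaluates the run time for typical parameter choices, and Section 4 summarizes the results and their limits. All proofs are in Section 5.

## 2. Definitions, Algorithms, and Main Theorems

Let $k(x,x')=e^{-\sigma\|x-x'\|^2}$ be the Gaussian kernel on $\mathbb R^d$ with any $\sigma>0$, and let $\phi$ be its feature map. We are given samples $(x_i,y_i)\in\mathbb R^d\times\{-1,1\}$ and weights $u_i>0$ with $\sum_{i=1}^nu_i=1$. After the slack variables are eliminated, the *primal* problem of Hush et al. (2006) is to minimize
$$P(\psi,b):=\lambda\|\psi\|^2+\sum_{i=1}^nu_i\big[1-y_i(\psi\cdot\phi(x_i)+b)\big]_+ .\tag{1}$$
Its optimal value is $P^*$, and $(\psi,b)$ is *$\varepsilon$–optimal* if $P(\psi,b)\le P^*+\varepsilon$. Let $G_{ij}:=k(x_i,x_j)$. The *dual* problem is to maximize
$$R(c):=y\cdot c-\frac{c\cdot Gc}{4\lambda}\quad\text{over}\quad\mathcal C:=\{c\in\mathcal B:1\cdot c=0\},\qquad\mathcal B:=\{c:0\le y_ic_i\le u_i\ \forall i\}.$$
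It has the same optimal value. A dual vector $c$ defines the normal vector $\psi_c:=\frac1{2\lambda}\sum_ic_i\phi(x_i)$.

We count operations on real numbers. Arithmetic, comparisons, elementary functions, and drawing a uniform or normal random number have unit cost. We fix $\omega\in(2,3]$ such that $p\times p$ matrices can be multiplied in time $O(p^\omega)$. The value $\omega=2.372$ is admissible (Alman et al., 2025). The notation $\tilde O$ hides polylogarithmic factors in the sizes, inverse accuracies and inverse failure probabilities that occur in a statement. These factors never depend on $\sigma$ or on the positions of the data. We write $\circ$ for the entrywise product, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_A^2:=v\cdot Av$.

**Theorem 1** *Let $\lambda,\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$, and define*
$$\kappa:=\frac1{\lambda\varepsilon},\quad m:=\min(n,\kappa+\varepsilon^{-2}),\quad r:=\min\big((\kappa/\varepsilon)^{1/2},(d\kappa^2)^{1/3}\big),\quad D:=d\lceil d/\sqrt\kappa\,\rceil .$$
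*On every data set, Procedure 1 returns a kernel expansion $\psi_c$ and an offset $b$ that are $\varepsilon$–optimal for (1) with probability at least $1-\delta$. Its run time is*
$$O(n)+\tilde O\Big(D\big(\kappa^{(\omega+1)/2}+m\,r^{\omega-1}\big)\Big).$$

**Procedure 1** `PrimalQP`. The sample size $m_0$ is given by Lemma 7.

1. If one label has total weight less than $\varepsilon/2$, return $c=0$ with $b$ equal to the other label.
2. If $n>m_0$, replace the data by $m_0$ independent draws from $u$, each with weight $1/m_0$. Otherwise split each sample $i$ into $\lceil nu_i\rceil$ copies that share its weight equally.
3. Return $(c,b)\leftarrow$ `Refine`$(\varepsilon/2,\delta/2)$, computed on the new data.

Sections 2.1–2.3 develop the routine `Refine`. In these sections $n$ is the size of the data set passed to it.

### 2.1 Sketching the Kernel Matrix

A decomposition algorithm that selects its indices at random can draw them in advance, although its step lengths become known only one at a time. We formalize this kind of matrix access.

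**Definition 2** *An* online product *of length $N$ with a matrix $M$ is the following task. Indices $i_1,\dots,i_N$ are given in advance. For $t=1,\dots,N$ we must output $\sum_{t'<t}M_{i_ti_{t'}}\gamma_{t'}$, and only then is the number $\gamma_t$ revealed.*

An ordinary product $Mv$ is an online product of length $2n$: list the indices twice and take $\gamma=(v,0)$.

The Gaussian kernel is a product over coordinates, so $G=G_1\circ\dots\circ G_d$, where $G_j$ is the kernel matrix of the $j$th coordinates. Each factor has sparse approximate features.

**Lemma 3** *For $\eta\in(0,1/2]$ and each $j$, we can compute in time $\tilde O(n)$ a matrix $F_j$ with $n$ rows such that all entries of $G_j-F_jF_j^\top$ have absolute value at most $\eta$. Each row of $F_j$ has norm 1 and at most $\ell=O(\log(1/\eta))$ nonzero entries.*

Procedure 2 multiplies these factors into a running product $Y_jY_j^\top$. After each factor it keeps the part spanned by a few random rows and sets the remainder aside. The remainder has small spectral norm. The factors that it still lacks are supplied by random Fourier features.

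**Procedure 2** `Sketch`$(s,\delta)$.

1. Compute $F_1,\dots,F_d$ by Lemma 3 with $\eta=1/(200ds^2)$.
2. Set $\Lambda\leftarrow\ln(6d\ell n^2/\delta)$, $q\leftarrow\lceil140\ell\Lambda s\rceil$ and $p\leftarrow\ell q$. If $p\ge n$, return $\tilde G=G$.
3. Let $Y_0$ be the column of $n$ ones. For $j=1,\dots,d$:
   - Draw $q$ independent uniform indices from $\{1,\dots,n\}$.
   - For each nonzero column $w$ of $F_j$, set $X_{jw}\leftarrow\operatorname{diag}(w)Y_{j-1}$. Let the columns of $V_{jw}$ be an orthonormal basis for the span of the drawn rows of $X_{jw}$. Set $U_{jw}\leftarrow X_{jw}-X_{jw}V_{jw}V_{jw}^\top$.
   - Form $Y_j$ by placing the matrices $X_{jw}V_{jw}$ side by side.
   - Draw fresh independent $g_a\sim N(0,2\sigma I_{d-j})$ and uniform $\vartheta_a\in[0,2\pi]$ for $a=1,\dots,p$. Set $(Z_j)_{ia}\leftarrow\sqrt{2/p}\,\cos\big(g_a\cdot(x_{i,j+1},\dots,x_{i,d})+\vartheta_a\big)$.
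4. Return, in factored form,
$$\tilde G=Y_dY_d^\top+\sum_{j=1}^d\sum_w(U_{jw}U_{jw}^\top)\circ(Z_jZ_j^\top).\tag{2}$$

The rows of $X_{jw}$ and $U_{jw}$ outside the support of $w$ are zero and are not stored.

**Theorem 4** *Let $s\ge1$ and $\theta:=n/s^2$. Procedure 2 runs in time $\tilde O(d\lceil d/s\rceil ns^{\omega-1})$ and returns a positive semidefinite matrix $\tilde G$. An online product of length $N$ with $\tilde G$ takes time $\tilde O(dNs^{\omega-1})$. For each fixed $v\in\mathbb R^n$, with probability at least $1-\delta$ we have both*
$$-\tfrac16(G+\theta I)\preceq\tilde G-G\preceq\tfrac16(G+\theta I)\tag{3}$$
*and*
$$\|(\tilde G-G)v\|\le\frac{\sqrt\theta}6\min\Big(\|v\|_{G+\theta I},\ \sqrt{2dn/s}\,\|v\|\Big).\tag{4}$$

Ordinary random Fourier features need at least order $s^2$ features per sample to achieve (3) in the worst case.

### 2.2 A Decomposition Algorithm

Let $\mu:=n/(8\kappa)$. Let $\tilde G$ be a sketch with $s=\sqrt{8\kappa}$, so that $\theta=\mu$, and put $B:=\tilde G+\mu I$. For $h\in\mathbb R^n$ consider the sketched dual problem
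$$S(h):=\arg\min_{c\in\mathcal C}\ \tfrac12c\cdot Bc-h\cdot c .$$
We remove the equality constraint by bisection on its multiplier and solve the resulting problems by random coordinate descent.

**Procedure 3** `Decomposition`$(h,\zeta,\delta)$.

1. Set $M\leftarrow\|h\|_\infty+2n$, $\eta\leftarrow\zeta^2/(36M)$ and $[\beta_-,\beta_+]\leftarrow[-M,M]$.
2. Set $\beta\leftarrow(\beta_-+\beta_+)/2$ and $c\leftarrow0$. Draw $N=\tilde O(n+\kappa)$ independent uniform indices, with $N$ as specified in the proof of Theorem 5.
3. For each drawn index $i$ in turn, replace $c_i$ by the point of its interval in $\mathcal B$ nearest to $c_i-\frac{(Bc)_i-h_i+\beta}{2(1+\mu)}$. Obtain the values $(\tilde Gc)_i$ from one online product.
4. If $1\cdot c>2\eta$, set $\beta_-\leftarrow\beta$ and go to 2. If $1\cdot c<-2\eta$, set $\beta_+\leftarrow\beta$ and go to 2.
5. Scale down the components of one label so that $1\cdot c=0$, and return $c$.

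**Theorem 5** *Suppose that $\tilde G$ satisfies (3) with $\theta=\mu$, and let $\zeta\in(0,1]$. With probability at least $1-\delta$, Procedure 3 returns $c\in\mathcal C$ with $\|c-S(h)\|_B\le\zeta$ in time $\tilde O(d(n+\kappa)\kappa^{(\omega-1)/2})$. The dependence on $\|h\|_\infty$ and $1/\zeta$ is polylogarithmic.*

### 2.3 Computing the Normal Vector and the Offset

A solution of the sketched problem does not directly give a good solution of (1). It depends on $\tilde G$, so (4) does not apply to it, and (3) is too weak to control its true margins. Procedure 4 therefore maintains a separate estimate $f^t$ of $Gc^t$. Each change in $c^t$ is passed through a new, independent sketch, and the discrepancy is corrected in the next round.

**Procedure 4** `Refine`$(\varepsilon,\delta)$.

1. Set $T\leftarrow\lceil\log_2(256\kappa^2)\rceil$, $\zeta\leftarrow2^{-T}\sqrt\lambda/4$, $\delta'\leftarrow\delta/(2T+1)$ and $c^0\leftarrow f^0\leftarrow0$.
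2. Set $\tilde G\leftarrow$ `Sketch`$(\sqrt{8\kappa},\delta')$.
3. For $t=0,\dots,T-1$:
   - $h^t\leftarrow2\lambda y+\tilde Gc^t-f^t$
   - $c^{t+1}\leftarrow$ `Decomposition`$(h^t,\zeta,\delta')$
   - $\tilde G^{(t)}\leftarrow$ `Sketch`$(Tr,\delta')$
   - $f^{t+1}\leftarrow f^t+\tilde G^{(t)}(c^{t+1}-c^t)$
4. Return $c^T$ and a minimizer $b$ of $\sum_iu_i[1-y_i(f^T_i/2\lambda+b)]_+$.

Step 4 takes time $O(n\log n)$ with the offset routine of Hush et al. (2006, Section 2.3).

**Theorem 6** *Suppose that $u_i\le2/n$ for all $i$. With probability at least $1-\delta$, Procedure 4 returns $c\in\mathcal C$ and $b$ with $P(\psi_c,b)-R(c)\le\varepsilon$ in time $\tilde O\big(D(\kappa^{(\omega+1)/2}+nr^{\omega-1})\big)$.*

### 2.4 A Complete Algorithm

It remains to justify the sampling in Procedure 1. The following lemma adapts the fast rate of Sridharan et al. (2008) to an unregularized offset.

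**Lemma 7** *There is an absolute constant $C_0$ with the following property. Suppose that each label has total weight at least $\varepsilon/2$, and draw $m_0:=\lceil C_0(\kappa+\varepsilon^{-2})\ln(2/\delta)\rceil$ samples as in Procedure 1. With probability at least $1-\delta/2$, every $\varepsilon/2$–optimal solution of the sampled problem is $\varepsilon$–optimal for (1).*

Theorem 1 follows from Theorem 6 and Lemma 7. Only Theorem 4 uses the form of the kernel, and it carries over to mixtures of Gaussians.

**Corollary 8** *Fix a kernel $k(x,x')=\int e^{-\sigma\|x-x'\|^2}d\nu(\sigma)$, where $\nu$ is a probability measure on $(0,\infty)$ with $\int(\sigma^\alpha+\sigma^{-\alpha})\,d\nu<\infty$ for some $\alpha>0$. Then the accuracy and run time of Theorem 1 can be achieved for $k$, given a quadrature table for $\nu$ that has polylogarithmic size and does not depend on the samples.*

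The Laplace kernel $e^{-\|x-x'\|}$ and the Matérn kernels have inverse gamma mixing measures, and the rational quadratic kernels have gamma mixing measures. All of them satisfy the hypothesis.

## 3. Operational Analysis

We evaluate Theorem 1 with $\omega=2.372$ and $d\le\sqrt\kappa$, so that $D=d$. The bounds do not depend on the weights. They therefore hold equally for the L1–SVM and the DLD–SVM of Hush et al. (2006).

**Example 1** *Let $\varepsilon$ be fixed. Then $m=O(1/\lambda)$ and $r=O(\lambda^{-1/2})$, and the run time is*
$$O(n)+\tilde O\big(d\,\lambda^{-(\omega+1)/2}\big)=O(n)+\tilde O\big(d\,\lambda^{-1.686}\big).$$
*The exponent of $1/\lambda$ is 2 for stochastic subgradient descent and in the black box lower bound. For $\lambda=1/n$ we obtain $\tilde O(dn^{1.686})$. In this case the bound of Hush et al. (2006) is $\tilde O(dn^2+n^3)$, and the later bounds are at least $n^2$. Any $\omega<3$ gives an exponent below 2. Strassen's algorithm gives 1.904.*

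**Example 2** *Let $\lambda\le\varepsilon$, with no other restriction. Then $m\le2\kappa$ and $r\le(d\kappa^2)^{1/3}$, and the run time is*
$$O(n)+\tilde O\big(d^{(\omega+2)/3}\kappa^{(2\omega+1)/3}\big)=O(n)+\tilde O\big(d^{1.458}\kappa^{1.915}\big),$$
*compared with $\tilde O(d\kappa^2)$ for stochastic subgradient descent. For $\lambda=\varepsilon=n^{-1/2}$ and $d=n^{o(1)}$ this is $O(n^{1.915})$.*

**Example 3** *Let $\lambda=1/n$, $\varepsilon=n^{-\gamma}$ and $d=n^{o(1)}$. The run time is $n^{1.686(1+\gamma)+o(1)}$, which is subquadratic for $0\le\gamma\le0.18$.*

## 4. Summary

We have shown that the Gaussian SVM, with offset and sample weights, can be trained to a prescribed primal accuracy in subquadratic time when $1/(\lambda\varepsilon)$ is of order $n$. The dimension may be a small power of $n$. Nothing is assumed about the diameter of the data, the kernel width, or the spectrum of the kernel matrix. The output is an ordinary kernel expansion, and its accuracy is measured with the true kernel.

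The result gives up two features of the theorem of Hush et al. (2006). It does not cover arbitrary kernels, and the black box lower bound shows that some such restriction is needed. Its accuracy guarantee holds with probability $1-\delta$ rather than with certainty, and we do not know whether randomization is needed. The earlier algorithms remain faster when $\kappa$ is a sufficiently large power of $n$. Our bounds are asymptotic operation counts in exact arithmetic, and we make no claim about speed in practice.

## 5. Proofs

The proof of Theorem 4 uses two lemmas. The first is a standard consequence of the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6), which we use in the following form. Let $W_a$ be independent centered $n_1\times n_2$ random matrices with $\|W_a\|\le b_0$. Suppose that $\sum_a\mathbb EW_aW_a^\top$ and $\sum_a\mathbb EW_a^\top W_a$ have norm at most $v_0$. Then with probability at least $1-(n_1+n_2)e^{-\Lambda}$,
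$$\Big\|\sum_aW_a\Big\|\le\sqrt{2v_0\Lambda}+\tfrac23b_0\Lambda .$$

**Lemma 9** *Let $Q=\sum_aQ_a$ be a finite sum of independent random symmetric $n_1\times n_1$ matrices with $0\preceq Q_a\preceq\tau I$. Let $\bar Q:=\mathbb EQ$, $\theta\ge256\tau\Lambda$ and $A:=\bar Q+\theta I$, and fix $v\in\mathbb R^{n_1}$. Each of the following holds with probability at least $1-2n_1e^{-\Lambda}$:*
$$-\tfrac18A\preceq Q-\bar Q\preceq\tfrac18A,\qquad\qquad\|(Q-\bar Q)v\|\le\tfrac18\sqrt\theta\,\|v\|_A .$$

**Proof** The matrices $A^{-1/2}Q_aA^{-1/2}$ lie between $0$ and $(\tau/\theta)I$, and their means sum to at most $I$. After centering we may therefore take $b_0=v_0=\tau/\theta$. The first claim follows because $\sqrt{2/256}+2/768<1/8$.

For the second claim let $W_a=(Q_a-\mathbb EQ_a)v$. We may take $b_0=\tau\|v\|\le\tau\|v\|_A/\sqrt\theta$. Since $\sum_a\mathbb E\|Q_av\|^2\le\tau\,v\cdot\bar Qv$, we may take $v_0=\tau\|v\|_A^2$. The same numerical inequality gives the claim. ■

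**Lemma 10** *Let $U$ and $Z$ have at most $p$ columns. An online product of length $N$ with $(UU^\top)\circ(ZZ^\top)$ takes time $O(Np^{\omega-1})$.*

**Proof** Write $U_i$ and $Z_i$ for the rows, regarded as column vectors. Cut the sequence into blocks of length $p$, the last one possibly shorter. Maintain the matrix $W=\sum\gamma_tU_{i_t}Z_{i_t}^\top$, where the sum is over the completed blocks. These blocks contribute $U_i\cdot WZ_i$ to the output at an index $i$.

Let $U_I$ and $Z_I$ consist of the rows listed in the next block. At the start of this block compute $U_IWZ_I^\top$ and $(U_IU_I^\top)\circ(Z_IZ_I^\top)$. The diagonal of the first matrix gives the contribution of the completed blocks. The second matrix gives the contribution of the current block in time $O(p)$ per step. At the end of the block add $U_I^\top\operatorname{diag}(\gamma_I)Z_I$ to $W$. Each block costs $O(p^\omega)$, which proves the claim for $N\ge p$.

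If $N<p$, there is one block and $W$ is not needed. The two Gram matrices then cost $O(\lceil p/N\rceil N^\omega)=O(Np^{\omega-1})$. ■

**Proof [Proof of Lemma 3]** Multiply the coordinates by $\sqrt\sigma$, so that the kernel is $e^{-(t-t')^2}$. Let $h\in(0,1]$ and $\eta_0:=e^{-2/h^2}$. Sort the coordinates, and shorten to $\sqrt2/h$ every gap between neighbors that exceeds this length. This changes each kernel value by at most $\eta_0$. After a translation all points lie in $[0,\sqrt2n/h]$.

For $a\in\mathbb Z$ let $\varphi_a(t):=(2h/\sqrt\pi)^{1/2}e^{-2(t-ha)^2}$. With $\bar t=(t+t')/2$, completing the square and applying Poisson summation give
$$\sum_a\varphi_a(t)\varphi_a(t')=e^{-(t-t')^2}\frac{2h}{\sqrt\pi}\sum_ae^{-4(ha-\bar t)^2}=e^{-(t-t')^2}\Big(1+2\sum_{a\ge1}e^{-\pi^2a^2/4h^2}\cos\frac{2\pi a\bar t}h\Big).$$
Since $\pi^2/4>2$, this equals $e^{-(t-t')^2}+O(\eta_0)$.

Set to zero the entries with $|t-ha|>1/h$. At most $2/h^2+1$ entries remain, and binary search locates them. The removed entries have squared norm at most
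$$\frac{4h}{\sqrt\pi}\sum_{a\ge0}e^{-4(1/h+ah)^2}\le\frac4{\sqrt\pi}\,\eta_0^2\sum_{a\ge0}e^{-8a}=O(\eta_0^2).$$
The truncated vector therefore has norm $1+O(\eta_0)$. We normalize it and use it as a row of $F_j$. All inner products are then within $O(\eta_0)$ of the kernel values, so a choice with $1/h^2=O(\log(1/\eta))$ suffices. ■

**Proof [Proof of Theorem 4]** Note that $p=\tilde O(s)$. If $p\ge n$, then $\tilde G=G$ is computed in time $O(dn^2)\le O(dnp)$, and an online product costs $O(n)\le O(p)$ per step. So assume $p<n$. The matrix (2) is positive semidefinite by the Schur product theorem.

*The splitting.* The number of columns of $V_{jw}$ is at most the number of drawn indices in the support of $w$. Each index lies in at most $\ell$ supports, so $Y_j$ has at most $\ell q=p$ columns. Put $H_j:=Y_jY_j^\top$ and $L_j:=\sum_wU_{jw}U_{jw}^\top$. Since $V_{jw}V_{jw}^\top$ is an orthogonal projection,
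$$H_j+L_j=\sum_wX_{jw}X_{jw}^\top=H_{j-1}\circ(F_jF_j^\top).\tag{5}$$
By induction the diagonal entries of $H_j$ are at most 1. Hence all entries of $H_j$ have absolute value at most 1, and all rows of $X_{jw}$ have norm at most 1.

Let $M_j:=G_{j+1}\circ\dots\circ G_d$, where $M_d$ is the matrix of ones. By (5) and Lemma 3, the matrix $H_{j-1}\circ M_{j-1}$ differs from $H_j\circ M_j+L_j\circ M_j$ by at most $\eta$ in each entry. Moreover $H_0\circ M_0=G$. Define
$$\bar Q:=\sum_{j=1}^dL_j\circ M_j,\qquad\bar G:=H_d+\bar Q .$$
Summing over $j$ gives
$$\|\bar G-G\|\le nd\eta=\theta/200 .\tag{6}$$

*The remainders are small.* We use the row sampling argument of Rudelson and Vershynin (2007). Condition on $Y_{j-1}$ and fix $X=X_{jw}$. Apply Lemma 9 to the matrices $X_iX_i^\top/q$, where $i$ runs over the $q$ drawn indices. Take $\tau=1/q$ and use $256\Lambda/q$ in place of $\theta$. The mean of the sum is $X^\top X/n$. If a unit vector $z$ is orthogonal to the drawn rows, the first claim of the lemma gives
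$$\frac{\|Xz\|^2}n\le\frac18\Big(\frac{\|Xz\|^2}n+\frac{256\Lambda}q\Big).$$
Thus $\|U_{jw}\|^2\le37\Lambda n/q$. There are at most $d\ell n$ pairs $(j,w)$, so this holds for all of them except with probability $2d\ell n^2e^{-\Lambda}=\delta/3$. Condition on draws for which it holds.

The vector $U_{jw}^\top z$ depends only on the entries of $z\in\mathbb R^n$ in the support of $w$, and each index lies in at most $\ell$ supports. Therefore
$$\|L_j\|\le37\ell\Lambda n/q\le n/s .\tag{7}$$
The matrix $M_j$ is positive semidefinite with unit diagonal. Hence $(\|L_j\|I-L_j)\circ M_j\succeq0$ gives $\|L_j\circ M_j\|\le\|L_j\|$, and so $\|\bar Q\|\le dn/s$.

*The random features.* The matrices $Z_j$ are independent of the drawn indices. We have $\mathbb EZ_jZ_j^\top=M_j$, because
$$\mathbb E\,2\cos(g\cdot x+\vartheta)\cos(g\cdot x'+\vartheta)=\mathbb E\cos(g\cdot(x-x'))=e^{-\sigma\|x-x'\|^2}.$$
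Let $z_{ja}$ be the $a$th column of $Z_j$. Then $\tilde G=H_d+Q$, where
$$Q:=\sum_{j,a}\operatorname{diag}(z_{ja})\,L_j\operatorname{diag}(z_{ja}),\qquad\mathbb EQ=\bar Q .$$
The summands are independent and positive semidefinite. By (7) their norms are at most $\tau:=(2/p)\cdot37\ell\Lambda n/q=74\Lambda n/q^2$. This is where the two factors of order $1/s$ multiply. Since $256\cdot74\le140^2$, we have $256\tau\Lambda\le\theta$. Both claims of Lemma 9 therefore hold for $Q-\bar Q=\tilde G-\bar G$, except with probability $4ne^{-\Lambda}\le2\delta/3$.

From (6) we use only $\|\bar G-G\|\le\theta/100$. Together with $\bar Q\preceq\bar G$ and $\|\bar Q\|\le dn/s$ it gives
$$\bar Q+\theta I\preceq1.01(G+\theta I),\qquad\bar Q+\theta I\preceq(2dn/s)I .$$
Both terms of the minimum in (4) are at least $\sqrt\theta\|v\|$. Writing $\tilde G-G=(\tilde G-\bar G)+(\bar G-G)$, we obtain (3) and (4) with the constant $1.01/8+0.01<1/6$.

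*Run time.* Let $n_w$ be the size of the support of $w$, so that $\sum_wn_w\le\ell n$ for each $j$. At most $\min(n_w,p)$ distinct drawn rows of $X_{jw}$ are nonzero. To find $V_{jw}$, form their Gram matrix and select a maximal linearly independent subset. Then multiply the selected rows by the inverse Cholesky factor of their Gram matrix. The selection takes matrix multiplication time (Ibarra et al., 1982). So do the factorization and the inversion, by recursive block elimination.

In each of these operations, and in the products that give $X_{jw}V_{jw}$ and $U_{jw}$, two dimensions are at most $\min(n_w,p)$ and the third is at most $\max(n_w,p)$. The cost is therefore
$$O\big(\max(n_w,p)\min(n_w,p)^{\omega-1}\big)\le O(n_wp^{\omega-1}).$$
Each $Z_j$ requires one product of dimensions at most $n\times d\times p$, which costs $O(\lceil d/p\rceil np^{\omega-1})$. Summing over $j$ and $w$ gives the construction time.

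For an online product, treat each term $(j,w)$ of (2) separately. Apply Lemma 10 to the subsequence of indices that lie in the support of $w$, interleave these computations, and add their outputs. The subsequences have total length at most $d\ell N$. The term $Y_dY_d^\top$ costs $O(p)$ per step. The total is $O(d\ell Np^{\omega-1})$. ■

**Proof [Proof of Theorem 5]** We have $B\succeq\mu I$. By (3) and $\mu\le n/8$ we also have $B_{ii}\le2(1+\mu)$ and $\|B\|<2n$. Let $c(\beta)$ minimize
$$\Phi(c):=\tfrac12c\cdot Bc-h\cdot c+\beta\,1\cdot c$$
over $\mathcal B$, and let $\chi(\beta):=1\cdot c(\beta)$.

We analyze step 3 in the usual way (see Richtárik and Takáč, 2014). The update minimizes the upper bound $\gamma\,\partial_i\Phi(c)+(1+\mu)\gamma^2$ on the change in $\Phi$ over all feasible steps $\gamma$. Compare it with the feasible step $\gamma=a(c_i(\beta)-c_i)$, where $a:=\mu/(2+2\mu)$. Averaging over $i$ and using strong convexity, the expected change in $\Phi$ is at most
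$$\frac an\Big(\nabla\Phi(c)\cdot(c(\beta)-c)+\frac\mu2\|c(\beta)-c\|^2\Big)\le-\frac an\big(\Phi(c)-\Phi(c(\beta))\big).$$
Here $n/a=2n+16\kappa$. The initial gap is at most $2M$, and $\|c-c(\beta)\|_1^2\le16\kappa\,(\Phi(c)-\Phi(c(\beta)))$. Put
$$J:=\lceil\log_2(16\kappa M/\eta)\rceil+1,\qquad N:=\big\lceil(2n+16\kappa)\ln\big(32\kappa MJ/(\eta^2\delta)\big)\big\rceil .$$
By Markov's inequality, step 3 ends with $\|c-c(\beta)\|_1\le\eta$ except with probability $\delta/J$. Assume that this holds in each of the first $J$ passes.

Adding the optimality conditions for $c(\beta)$ and $c(\beta')$ gives
$$\|c(\beta)-c(\beta')\|_B^2\le(\beta-\beta')(\chi(\beta')-\chi(\beta)).\tag{8}$$
Hence $\chi$ is nonincreasing and Lipschitz with constant $n/\mu=8\kappa$. For $\beta=M$ all partial derivatives of $\Phi$ are positive on $\mathcal B$, so $\chi(M)\le0$. Similarly $\chi(-M)\ge0$. Thus $\chi$ has a root $\beta^*\in[-M,M]$, and $c(\beta^*)=S(h)$.

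Whenever step 4 returns to step 2, the number $\chi(\beta)$ is nonzero and has the sign of $1\cdot c$. So $\beta^*$ stays in $[\beta_-,\beta_+]$. Once this interval has length at most $\eta/(8\kappa)$, we have $|\chi(\beta)|\le\eta$ and the loop ends. This happens within $J$ passes.

When the loop ends, $|\chi(\beta)|\le3\eta$, so (8) gives $\|c(\beta)-S(h)\|_B^2\le6M\eta$. Step 5 moves $c$ into $\mathcal C$ and changes it by at most $2\eta$ in the 1–norm. The total error is at most $\sqrt{6M\eta}+3\eta\sqrt M\le6\sqrt{M\eta}=\zeta$. The run time is that of $J$ online products of length $N$. ■

**Proof [Proof of Theorem 6]** Let $\Delta^t:=c^{t+1}-c^t$ and $e^t:=(\tilde G^{(t)}-G)\Delta^t$. The sketch $\tilde G^{(t)}$ is drawn after $\Delta^t$ is determined, so Theorem 4 applies to it with $v=\Delta^t$. With probability at least $1-\delta$ all $2T+1$ randomized calls succeed, and we assume that they do. We use repeatedly that $c,c'\in\mathcal B$ satisfy $|c_i|\le u_i$ and $|c_i-c_i'|\le u_i$, and that $\|u\|^2\le2/n$. Define $h^T$ by the same formula as the other $h^t$.

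*The steps decrease geometrically.* Let $A:=G+\mu I$. By (3) we have $\frac56A\preceq B\preceq\frac76A$ and $-\frac15B\preceq\tilde G-G\preceq\frac15B$. Since $T\ge8$ and $r\ge\sqrt\kappa$, we have $n/(Tr)^2\le\mu$. Thus (4) gives
$$\|e^t\|\le\frac{\sqrt n}{6Tr}\|\Delta^t\|_A\le\frac{\sqrt n}{5Tr}\|\Delta^t\|_B,\qquad\text{and so}\qquad\|e^t\|_{B^{-1}}\le\tfrac15\|\Delta^t\|_B .\tag{9}$$
Now $h^{t+1}-h^t=(\tilde G-G)\Delta^t-e^t$. The point $S(h)$ is the projection of $B^{-1}h$ onto $\mathcal C$ in the norm $\|\cdot\|_B$. Therefore
$$\|S(h^{t+1})-S(h^t)\|_B\le\|h^{t+1}-h^t\|_{B^{-1}}\le\tfrac12\|\Delta^t\|_B,$$
and hence $\|\Delta^{t+1}\|_B\le\frac12\|\Delta^t\|_B+2\zeta$. The optimality condition for $S(h^0)$, tested at $0\in\mathcal C$, gives $\|S(h^0)\|_B^2\le2\lambda\,y\cdot S(h^0)\le2\lambda$. It follows that
$$\|\Delta^t\|_B\le2^{-t}\sqrt{2\lambda}+4\zeta\le3\cdot2^{-t}\sqrt\lambda\quad(t<T),\qquad\|S(h^T)-c^T\|_B\le4\cdot2^{-T}.\tag{10}$$

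*The margins are accurate.* Write $c:=c^T$ and $f:=f^T$, so that $f-Gc=\sum_te^t$. If $r=(\kappa/\varepsilon)^{1/2}$, then (9) and (10) give
$$\sum_t\|e^t\|\le\frac{6\sqrt{n\lambda}}{5Tr}=\frac{6\sqrt n}{5T\kappa}.$$
If $r=(d\kappa^2)^{1/3}$, then the second term in (4) and $\|\Delta^t\|^2\le2/n$ give
$$\sum_t\|e^t\|\le\frac T3\sqrt{\frac{nd}{(Tr)^3}}\le\frac{\sqrt n}{3\kappa}.$$
In both cases $\|f-Gc\|\le\sqrt n/(2\kappa)$. By the Cauchy–Schwarz inequality,
$$E:=\frac1{2\lambda}\sum_iu_i|f_i-(Gc)_i|\le\frac{\sqrt2}4\,\varepsilon .\tag{11}$$

*The duality gap is small.* Let $c^\circ:=S(h^T)$ and $g:=h^T-Bc=2\lambda y-f-\mu c$. For every $c'\in\mathcal C$,
$$g\cdot(c'-c)=(h^T-Bc^\circ)\cdot(c'-c^\circ)+(c^\circ-c)\cdot B(c'-c^\circ)+g\cdot(c^\circ-c).$$
The first term is nonpositive by the optimality of $c^\circ$. For the second term, $\|c'-c^\circ\|_B^2\le\frac76(1+2\mu/n)\le\frac32$. For the third, $\|Gc\|\le\sqrt n$ gives $\|g\|\le4\sqrt n$, and so $\|g\|_{B^{-1}}\le4\sqrt{8\kappa}$. By (10) and the choice of $T$,
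$$g\cdot(c'-c)\le4\cdot2^{-T}\cdot13\sqrt\kappa\le\lambda\varepsilon/4 .$$
Also $\mu\,c\cdot(c'-c)\le2\mu/n=\lambda\varepsilon/4$. Adding these two bounds and dividing by $2\lambda$ gives
$$\max_{c'\in\mathcal C}\ (y-f/2\lambda)\cdot(c'-c)\le\varepsilon/4 .\tag{12}$$
By linear programming duality, the minimum in step 4 of Procedure 4 equals $\max_{c'\in\mathcal C}(y-f/2\lambda)\cdot c'$. Replacing $f$ by $Gc$ changes the hinge loss by at most $E$. Since $\lambda\|\psi_c\|^2=c\cdot Gc/4\lambda$, we conclude from (11) and (12) that
$$P(\psi_c,b)-R(c)\le\max_{c'\in\mathcal C}(y-f/2\lambda)\cdot c'+E-(y-Gc/2\lambda)\cdot c\le\frac\varepsilon4+2E\le\varepsilon .$$

*Run time.* There are $T=O(\log2\kappa)$ rounds, and the bounds above show that $\|h^t\|_\infty=O(n)$. The run time now follows from Theorems 4 and 5 and $r\ge\sqrt\kappa$. ■

**Proof [Proof of Lemma 7]** Let $(\psi^*,b^*)$ be optimal, let $\mathcal O$ be the set of $\varepsilon$–optimal solutions, and put $\rho:=\sqrt{\varepsilon/\lambda}$. Strong convexity in $\psi$ gives $\|\psi-\psi^*\|\le\rho$ on $\mathcal O$. We claim that $|b-b^*|\le8+3\rho$ on $\mathcal O$.

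Suppose first that $P^*\ge\varepsilon$, and let $c^*$ be dual optimal. Since $\|c^*\|_1\ge R(c^*)=P^*$ and $1\cdot c^*=0$, the support of $c^*$ has weight at least $P^*/2$ within each label. On this support, complementary slackness gives $y_i(\psi^*\cdot\phi(x_i)+b^*)\le1$. The support points with label $-\operatorname{sign}(b-b^*)$ therefore have loss at least $|b-b^*|-\rho$ at $(\psi,b)$. Thus $2P^*\ge\frac12P^*(|b-b^*|-\rho)$, which proves the claim in this case.

Suppose instead that $P^*<\varepsilon$. Then $P\le2\varepsilon$ and $\|\psi\|\le\sqrt2\rho$ on $\mathcal O$. The points with label $-\operatorname{sign}(b)$ have weight at least $\varepsilon/2$ and loss at least $|b|-\sqrt2\rho$. Hence $|b|\le4+\sqrt2\rho$. The same bound holds for $b^*$, and the claim follows.

On $\mathcal O$, the loss of sample $i$ minus its loss at $(\psi^*,b^*)$ is a 1–Lipschitz function of $(\psi-\psi^*)\cdot\phi(x_i)+b-b^*$ that vanishes at zero. These linear forms are bounded by $\Gamma:=8+4\rho$, and their Rademacher average is at most $\Gamma/\sqrt{m_0}$. Let $\hat P$ be the sampled criterion. Symmetrization, contraction and the bounded differences inequality (see Bartlett and Mendelson, 2002) give, with probability at least $1-\delta/2$,
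$$\sup_{\mathcal O}\big|\hat P-\hat P(\psi^*,b^*)-(P-P^*)\big|\le\frac{\Gamma\big(4+\sqrt{2\ln(2/\delta)}\big)}{\sqrt{m_0}} .$$
Since $\rho^2/\varepsilon^2=\kappa$, the right side is at most $\varepsilon/4$ when $C_0$ is large enough.

Now let $(\psi,b)\notin\mathcal O$. The segment from $(\psi^*,b^*)$ to $(\psi,b)$ contains a point where $P-P^*=\varepsilon$. At this point $\hat P-\hat P(\psi^*,b^*)\ge3\varepsilon/4$. By convexity the same inequality holds at $(\psi,b)$, so $(\psi,b)$ is not $\varepsilon/2$–optimal for $\hat P$. ■

**Proof [Proof of Theorem 1]** If step 1 returns, its output has $P\le\varepsilon$. Otherwise step 2 takes time $O(n)+\tilde O(m)$ and produces $n'=\tilde O(m)$ samples. Their weights are at most $2/n'$. This is clear for sampling. Splitting produces $n'\le2n$ samples of weight at most $1/n$, and it does not change the criterion.

By Theorem 6 and weak duality, the output is $\varepsilon/2$–optimal for the new data except with probability $\delta/2$. If the data were sampled, Lemma 7 transfers this to (1), with a further failure probability of $\delta/2$. The run time follows from Theorem 6. We enforce it on every run by stopping when it is exceeded, which happens only on the failure events already counted. ■

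**Proof [Proof of Corollary 8]** The proofs of Theorems 5 and 6 and Lemma 7 use only Theorem 4 and $k(x,x)\le1$. It therefore suffices to extend Theorem 4.

Let $N$ be a positive integer. The mass of $\nu$ outside $[2^{-N},2^N)$ is $O(2^{-\alpha N})$, and we discard it. Consider the restriction of $\nu$ to one of the remaining dyadic intervals $[a,2a)$. By Carathéodory's theorem we can replace it by a nonnegative measure on $[a,2a]$ that has at most $N$ atoms and the same moments of order less than $N$.

For $t\ge0$, the function $\sigma\mapsto e^{-\sigma t}$ is bounded by 1 on the complex disk with center and radius $3a/2$. Its Taylor polynomial of degree $N-1$ at the center therefore has error at most $\frac323^{-N}$ on $[a,2a]$. So for some $N=O(\log2s)$, the kernel $k$ is uniformly within $1/(200s^2)$ of a combination of at most $2N^2$ Gaussian kernels. The coefficients are nonnegative and sum to at most 1. These widths and coefficients form the quadrature table.

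Run Procedure 2 independently for each of these Gaussians, with failure probability $\delta/(2N^2)$. Let $\tilde G$, $\bar G$, $Q$ and $\bar Q$ be the corresponding combinations. On the event that (7) holds in every run, $Q$ is again a sum of independent positive semidefinite matrices of norm at most $\tau$. Moreover $\bar Q\preceq\bar G$, $\|\bar Q\|\le dn/s$ and $\|\bar G-G\|\le\theta/100$. These are the only facts used to derive (3) and (4). The run times grow by a polylogarithmic factor. ■
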